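# Online Reinforcement Learning with Realizability and Coverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning (RL) is possible with a constant number of realizable functions, provided the data already covers a good policy. An online learner has to find such data itself. When only the existence of a covering distribution is assumed (coverability), existing general guarantees need Bellman-completeness, a density ratio for every pair of policies, or a simulator. Can a learner explore without any of these?

We show that it can, at quasi-polynomial cost. We associate four bounded functions with every MDP. If they lie in a class $\mathcal F$, then $(AHC/\epsilon)^{O(\log H)}\log(|\mathcal F|/\delta)$ ordinary episodes suffice to find an $\epsilon$-optimal policy. Here $A$ is the number of actions, $H$ the horizon and $C$ the coverability. The algorithm applies regularized primal-dual offline RL recursively, over time windows that double in length. As a consequence, coverable latent dynamics can be learned from rich observations at the same cost, given only a latent model class and a decoder class. This settles a case left open by Amortila et al. (2024c), up to the $\log H$ in the exponent.

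## 1 Introduction

Zhan et al. (2022) showed that offline RL needs no assumption that quantifies over a whole class of functions or policies. Their algorithm, PRO-RL, needs two realizable functions and data that covers one policy. However, both functions are defined relative to the data distribution, and someone else must have collected that data.

In online RL, the counterpart of data coverage is *coverability* (Xie et al., 2023): a distribution covering all policies exists, but the learner cannot sample from it. General model-free guarantees under coverability add one of the following conditions.

- **(Function approximation) A "for all" assumption.** The value class is closed under Bellman backups (Xie et al., 2023), or a weight class contains $d^{\pi}/d^{\pi'}$ for all candidate policies $\pi,\pi'$ (Amortila et al., 2024a).
- **(Access) A local simulator.** The learner can return to any state it has visited (Mhammedi et al., 2024).

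The quantifiers arise because an online learner's data distribution depends on its own earlier mistakes. The function classes must then be adequate for every distribution it might produce. This leads to the question:

> ***Is exploration possible with coverability and a constant number of realizability assumptions?***

We show that it is, with a quasi-polynomial number of episodes. The starting point is that PRO-RL recovers one *specific* policy, the regularized optimum. Zhan et al. (2022, Section 4.4) use this fact to avoid a completeness assumption in behavior cloning. We use it to steer exploration through a sequence of data distributions that the MDP fixes in advance. Realizability is then needed only along that sequence. Table 1 summarizes the results.

1. Section 4.1 gives the main guarantee, under coverability and the realizability of four functions.
2. Section 4.2 shows that these functions are unchanged by rich observations and by temporally correlated exogenous noise. This yields a guarantee for arbitrary coverable latent dynamics. The best general bound we know of for that problem is $A^H$, from importance sampling (Kearns et al., 1999).

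The bound is not polynomial, and we do not know whether a polynomial bound is possible.

**Table 1.** Conditions for online RL. The first three rows need coverability only for the policies induced by the value class. The last two rows need it for all policies.

| Result | Dynamics | Function class | Access | Cost |
|---|---|---|---|---|
| Xie et al. (2023) | coverable | $\mathcal Tf\in\mathcal F$, **for all** $f$ | episodes | poly |
| Amortila et al. (2024a) | coverable | $Q^*$, and $d^\pi/d^{\pi'}$ **for all** $\pi,\pi'$ | episodes | poly |
| Mhammedi et al. (2024) | coverable | $Q^*$ | **simulator** | poly |
| Amortila et al. (2024c) | **pushforward** coverable | latent model, decoder | episodes | poly |
| Theorem 1 | coverable | four fixed functions | episodes | quasi-poly |
| Corollary 1 | coverable | latent model, decoder | episodes | quasi-poly |

### 1.1 Related works

**Offline RL without completeness.** Value realizability and coverage alone are insufficient offline (Foster et al., 2022). Work after Zhan et al. (2022) adds realizable weights and uses gaps or regularization (Chen and Jiang, 2022; Ozdaglar et al., 2023; Uehara et al., 2023; Liu et al., 2026). All of it starts from a covering dataset. Even with resets to a covering distribution, a policy class alone is insufficient (Krishnamurthy et al., 2025; Li, 2026).

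**Latent dynamics.** Amortila et al. (2024c) show that most tractable MDP classes become intractable under rich observations. Their positive result assumes pushforward coverability, meaning that one distribution dominates every $P(\cdot|s,a)$ in a layer. That coefficient is large whenever the state carries a rich variable that persists over time. For tabular latent dynamics with exogenous noise, Efroni et al. (2022) assume near-determinism and Mhammedi et al. (2024) use a simulator.

**Techniques.** The flow game in Section 3 is a variant of the PRO-RL Lagrangian, and Lemma 5 refines the saddle-point argument of Zhan et al. (2022). Optimizing an occupancy objective to explore follows Hazan et al. (2019) and Amortila et al. (2024b). Truncating policies so that coverage errors add up follows Mhammedi et al. (2023) and Huang et al. (2023). Treating visited states as goals, and representing reachability by a ratio, are familiar from Andrychowicz et al. (2017) and Eysenbach et al. (2021). Recursion over halves of a path goes back to Savitch (1970), and was used in RL by Jurgenson et al. (2020).

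## 2 Preliminaries

**Markov decision process (MDP).** The state space is a disjoint union of layers $\mathcal S_0,\dots,\mathcal S_H$, with $H\ge2$. It is finite, but no bound depends on its size. There is an action set $\mathcal A$ of size $A$, an initial distribution $d_0$, and a kernel $P$ from each layer to the next. Rewards $r(s,a)$ are nonnegative and sum to at most $1$ along any trajectory. Policies may be randomized and may depend on the history. We write $J(\pi)$ for the expected return and $\pi^*$ for an optimal Markov policy.

**Online RL.** In each episode the learner chooses a policy and observes one trajectory, started from $s_0\sim d_0$. It has no other access to the MDP.

**Coverability.** Let
$$C_{\rm cov}=\max_h\sum_{g\in\mathcal S_h}\max_\pi \Pr\nolimits_\pi(s_h=g).$$
This is the state version of the coefficient of Xie et al. (2023), taken over all policies. For $s\in\mathcal S_t$ and $g\in\mathcal S_h$ with $h\ge t$, define
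$$N(g|s)=\max_\pi\Pr\nolimits_\pi(s_h=g\mid s_t=s),\qquad \Gamma(s)=\sum_{h\ge t}\sum_{g\in\mathcal S_h}N(g|s)\ge1 .$$
For $h>t$, dynamic programming gives
$$N(g|s)=\max_a\sum_{s'}P(s'|s,a)N(g|s'),\tag{1}$$
and one Markov policy attains $N(g|s)$ for all $s$ at once. Hence, for every policy $\pi$ and all $u\ge t$,
$$\mathbb E_\pi[\Gamma(s_u)\mid s_t]\le\Gamma(s_t),\qquad \mathbb E[\Gamma(s_0)]\le(H+1)C_{\rm cov}.\tag{2}$$
In words, the MDP remains coverable, on average, when restarted from a state that any policy reaches.

**Notation.** The Hellinger distance is $D_{\rm H}(p,q)=(\sum(\sqrt p-\sqrt q)^2)^{1/2}$. It is a metric and obeys data processing. It is at least the total variation distance, and $D_{\rm H}^2\le{\rm KL}$. All $O(\cdot)$ hide absolute constants.

## 3 Algorithm: Doubling PRO-RL

Fix $\epsilon\in(0,1)$ and a bound $C\ge C_{\rm cov}$. Set
$$L=\lceil\log_2H\rceil,\quad M=\frac{2000AH^5C}{\epsilon},\quad K=M^7,\quad\gamma=M^{-3},\quad\tau=M^{-9},\quad\alpha=M^{-20}.$$
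We first define ideal policies $\beta^0,\dots,\beta^L$ from the MDP alone. We then explain how to learn them.

**Samplers.** A level-$\ell$ *sampler* is a policy that is started at some state $o\in\mathcal S_t$, called its *origin*, and acts until layer $T=\min(t+2^\ell,H)$. It remembers $o$ and ignores everything before it. The sampler $\beta^0$ plays uniformly.

For $\ell\ge1$, the *base sampler* $\mu=\mu^\ell$ runs $\beta^{\ell-1}$ for $2^{\ell-1}$ steps and then starts $\beta^{\ell-1}$ afresh at the state reached. Write $\mu(g|s)$ and $\beta^\ell(g|s)$ for the probabilities of visiting $g$ from origin $s$.

All our samplers play each action with conditional probability at least $\gamma/A$. So $\mu(s|o)>0$ for every $s$ in the window that is reachable from $o$, and
$$\sum_{s,a}\mu(s|o)P(s'|s,a)\le\frac A\gamma\,\mu(s'|o).\tag{3}$$

Fix $\ell\ge1$ and $o\in\mathcal S_t$. At level $L$ we only use $t=0$, so that $T=H$. We use two kinds of *experiment*, each of which fits in one episode.

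- $\sigma_u$, for $t\le u\le T$: run $\mu$ from $o$ to a state $s\in\mathcal S_u$. Restart $\mu$ at $s$ and observe $s_{u+1},\dots,s_T$. Also draw an independent uniform action $a$, which is not executed.
- $\rho_u$, for $t\le u<T$: run $\mu$ from $o$ to $s\in\mathcal S_u$. Execute a uniform action $a$ and reach $s'=s_{u+1}$. Restart $\mu$ at $s'$ and observe $s_{u+2},\dots,s_T$.

The functions below depend on $(\ell,o)$, which we suppress. Their arguments are states $s$ reachable from $o$ and later states $g$ reachable from $s$, all within layers $t,\dots,T$.

**The reachability game.** This game is played at levels $\ell<L$. It estimates how much more often $g$ could be reached than $\mu$ reaches it. The minimizer chooses $y(s,g)\in[0,\log K]$, with the convention $y(g,g)=0$. The maximizer chooses $\lambda(s,a,g)\in[0,K]$. The payoff is
$$\mathcal L^{\rm reach}(\lambda,y)=\sum_{t\le u<h\le T}\Big(\mathbb E_{\sigma_u}\big[e^{y(s,s_h)}-\lambda(s,a,s_h)\big]+\mathbb E_{\rho_u}\big[\lambda(s,a,s_h)\,e^{y(s',s_h)-y(s,s_h)}\big]\Big)+\alpha\|y\|^2-\alpha\|\lambda\|^2.\tag{4}$$
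Here $\|\lambda\|^2=\sum_{u<h}(\mathbb E_{\sigma_u}+\mathbb E_{\rho_u})[\lambda(s,a,s_h)^2]$, and $\|y\|^2$ is the same expression with $y(s,s_h)$ in place of $\lambda(s,a,s_h)$.

The payoff is strictly concave in $\lambda$ and strictly convex in $y$, on compact boxes. It therefore has a unique saddle point $(\lambda^*,y^*)$. Informally, $e^{y^*}$ plays the role of the density ratio $N/\mu$, and $\lambda^*$ is the multiplier for the inequalities in (1).

**The flow game.** This game finds the next sampler. Add an option $\bot$, meaning "quit". The maximizer chooses $w(s,a)\in[\tau,M^3]$ for $a\in\mathcal A$, and $w(s,\bot)\in[\tau,K]$. Write $w(s)=\sum_{b\in\mathcal A\cup\{\bot\}}w(s,b)$. The minimizer chooses $v(s)\in[-K,K]$. The payoff is
$$\mathcal L^{\rm flow}(w,v)=U(w)+\sum_{u=t}^T\mathbb E_{\sigma_u}\big[v(s)(\mathbf 1\{u=t\}-w(s))\big]+\sum_{u=t}^{T-1}\mathbb E_{\rho_u}\big[A\,w(s,a)v(s')\big]+\alpha\|v\|^2-\alpha\|w\|^2,\tag{5}$$
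where $\|v\|^2=\sum_u\mathbb E_{\sigma_u}[v(s)^2]$ and $\|w\|^2=\sum_u\mathbb E_{\sigma_u}[\sum_bw(s,b)^2]$. With $f(x)=x/(1+x)$ and $k(s)=e^{y^*(o,s)}$, the utility is
$$U(w)=\begin{cases}\sum_{u=t+1}^T\mathbb E_{\sigma_u}\big[k(s)\,f\big(Mw(s)/k(s)\big)\big],&\ell<L,\\[2pt] \sum_{u=0}^{H-1}\mathbb E_{\rho_u}\big[A\,w(s,a)\,r(s,a)\big],&\ell=L.\end{cases}$$
This game also has a unique saddle point, $(w^*,v^*)$. As in PRO-RL, $w$ is a density ratio and $v$ is a value function enforcing the flow constraints.

Any $w$ defines a sampler $\beta_w$ as follows. At state $s$, it selects $\bot$ with probability $\gamma$, and otherwise selects $b$ with probability $w(s,b)/w(s)$. If $b$ is an action, it executes $b$. Once it has selected $\bot$, it plays uniformly at that step and all later steps of its window. We set $\beta^\ell=\beta_{w^*}$, which completes the recursive definition.

**Learning.** The learner has a class $\mathcal F$ of quadruples $(\lambda,y,w,v)$, where each function also takes $(\ell,o)$ as input. In either game, write $\theta=(\theta^+,\theta^-)$ for the maximizing and minimizing components of a member of $\mathcal F$. Given an empirical payoff $\widehat{\mathcal L}$, the learner selects
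$$\hat\theta\in\arg\min_{\theta\in\mathcal F}\max_{\theta'\in\mathcal F}\widehat{\rm gap}(\theta,\theta'),\qquad\widehat{\rm gap}(\theta,\theta')=\widehat{\mathcal L}(\theta'^+,\theta^-)-\widehat{\mathcal L}(\theta^+,\theta'^-).\tag{6}$$

> **Learn$(\ell,t,\pi_{\rm in})$.** The input $\pi_{\rm in}$ is a roll-in policy that reaches layer $t$.
>
> 1. If $\ell=0$, return the uniform sampler.
> 2. Each experiment contains at most four runs of $\beta^{\ell-1}$. Replace these runs in time order. For a run starting at layer $t'$, use the output of Learn$(\ell-1,t',\pi')$, where $\pi'$ is $\pi_{\rm in}$ followed by the part of the experiment already built. The two runs that make up the initial run of $\mu$ are learned once and shared by all experiments.
> 3. If $\ell<L$, run $\pi_{\rm in}$ followed by each learned experiment for $n$ episodes. Replace the expectations in (4) by sample means, using each episode's own origin. Obtain $(\hat\lambda,\hat y)$ from (6).
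> 4. Do the same for (5) with fresh episodes, using $\hat y$ in place of $y^*$ if $\ell<L$. Obtain $(\hat w,\hat v)$ and return $\beta_{\hat w}$.

Doubling PRO-RL outputs $\hat\pi=\text{Learn}(L,0,\emptyset)$. When $\mathcal F$ is a product of four classes, (6) splits into a max-min problem of the PRO-RL type and its min-max counterpart.

**Why regularize both players?** A sampler that merely explores well is not enough, because the functions at the next level are realizable only for data from $\beta^\ell$. Regularizing $w$ makes $\beta^\ell$ identifiable. On its own, however, the analysis of PRO-RL turns an error $e$ in the data distribution into an error $\sqrt e$ in the policy. After $L$ levels this would put $2^L\ge H$ in the exponent. Regularizing both players makes the error grow linearly in $e$.

## 4 Main results

### 4.1 Exploration with only realizability and coverability

**Assumption 1 (Coverability).** $C_{\rm cov}\le C$.

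**Assumption 2 (Realizability).** Some member of $\mathcal F$ is within $\eta$ of $(\lambda^*,y^*,w^*,v^*)$ in supremum norm, on the domains where the latter are defined. Exact realizability is the case $\eta=0$.

**Assumption 3 (Boundedness).** The class $\mathcal F$ is finite, and its members take values in the boxes of Section 3.

The range condition can be enforced by clipping. Assumption 2 concerns four functions that depend only on the MDP and on $M$. It is preserved when $\mathcal F$ is enlarged, and it says nothing about the other members of $\mathcal F$ or the policies they induce.

**Theorem 1 (Sample complexity of online RL).** There is an absolute constant $c$ such that the following holds. Suppose Assumptions 1–3 hold with $\eta\le M^{-cL}$, and let $n=\lceil M^{cL}\log(2|\mathcal F|/\delta)\rceil$. Then with probability at least $1-\delta$, Doubling PRO-RL returns a policy with $J(\pi^*)-J(\hat\pi)\le\epsilon$. The total number of episodes is at most
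$$\Big(\frac{AHC}{\epsilon}\Big)^{O(\log H)}\log\frac{2|\mathcal F|}{\delta}.$$

The proof is in Section 5.

**Remark 1.** For fixed $A$, $C$ and $\epsilon$, the dependence on the horizon is $\exp(O(\log^2H))$. An infinite class can be replaced by a supremum-norm cover of radius $M^{-cL}$.

### 4.2 Latent dynamics and exogenous noise

We now give a standard setting in which Assumption 2 holds. A latent state $z_h$ evolves according to an MDP $\mathcal M_{\rm lat}$, which also determines the rewards. An exogenous Markov chain $\xi_h$ evolves independently and is unaffected by actions. The learner observes $s_h\sim\psi_h(\cdot|z_h,\xi_h)$, where distinct pairs $(z,\xi)$ have disjoint supports. Let $\phi^*(s_h)=z_h$ be the true decoder.

The emission $\psi$ and the law of $\xi$ are arbitrary and unknown, and no decoder for $\xi$ is given. With trivial $\xi$, this is the model of Amortila et al. (2024c).

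**Proposition 1 (Invariance).** The four functions of the observed MDP are those of $\mathcal M_{\rm lat}$, for the same $M$, with $\phi^*$ applied to every state argument. The coverability of the observed MDP is at most that of $\mathcal M_{\rm lat}$.

*Proof.* See Appendix C. ∎

**Corollary 1 (Coverable latent dynamics).** Suppose that $\mathcal M_{\rm lat}$ has coverability at most $C$ and belongs to a known class $\mathfrak M$, and that $\phi^*$ belongs to a known class $\Phi$. Then an $\epsilon$-optimal policy can be learned, with probability at least $1-\delta$, from
$$(AHC/\epsilon)^{O(\log H)}\log(2|\mathfrak M||\Phi|/\delta)$$
episodes.

*Proof.* For each model in $\mathfrak M$, compute its four functions and extend them arbitrarily, within their boxes, to all arguments. Compose them with each $\phi\in\Phi$. By Proposition 1, the resulting class satisfies Assumption 2 with $\eta=0$. Apply Theorem 1. ∎

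**Example 1.** Let the latent state be $(x_h,c_h)$, where $x_h$ takes $S$ values. Let $c_h$ be an uncontrolled Markov chain on an arbitrarily large set, such as demand or weather, that drives the transitions of $x_h$. Every policy satisfies $\Pr(x_h=x,c_h=c)\le\Pr(c_h=c)$, so the coverability is at most $S$ and Corollary 1 applies. In contrast, the pushforward coverability can be as large as the number of values of $c_h$.

**Remark 2.** If $\mathcal M_{\rm lat}$ has $S$ states per layer, no model class is needed. The latent functions are tables with ${\rm poly}(S,A,H)$ bounded entries, and we can enumerate these to accuracy $M^{-cL}$.

**Comparison with existing algorithms.** Realizability of a latent model and a decoder does not supply the "for all" assumptions in Table 1. A wrong decoder produces Bellman backups and occupancies that depend on the unknown emission, and these need not lie in any small class. Our analysis never has to represent them.

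## 5 Analysis for Doubling PRO-RL (Theorem 1)

### 5.1 Intuition: concatenate, then compress

Suppose $\beta^{\ell-1}$ covers every policy over $2^{\ell-1}$ steps, with ratio about $M$. Running it twice covers $2^\ell$ steps, with ratio about $M^2$. This is enough to treat the longer window as an offline problem. By (2), the longer window is still coverable, and the two games use this to bring the ratio back down to about $M$.

The proof has two separate parts. The first shows that the ideal samplers cover, and involves no data. The second shows that the learned samplers are close to the ideal ones, and does not use coverability. Each of the $L$ levels multiplies the estimation error by $M^{O(1)}$, which produces the exponent $O(\log H)$.

### 5.2 Preparation: properties of the saddle points

Fix $\ell$ and $o\in\mathcal S_t$, and abbreviate $\mu(s)=\mu(s|o)$. For $\ell<L$, define
$$V(g|s)=\mu(g|s)e^{y^*(s,g)},\qquad PV(g|s,a)=\sum_{s'}P(s'|s,a)V(g|s'),$$
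with $V(g|s)=0$ when $g$ is not reachable from $s$. Call a triple $(s,a,g)$ *bad* if $PV(g|s,a)>(1+1/H)V(g|s)$.

**Lemma 1 (Reachability game).** We have
$$Z:=\sum_{h=t+1}^T\sum_{g\in\mathcal S_h}V(g|o)\le3H\Gamma(o),\qquad\sum_{(s,a,g)\text{ bad}}\mu(s)\mu(g|s)\le\frac{3AH^2\Gamma(o)}K.$$

*Proof.* See Appendix B.1. ∎

For the flow game, define the inflow and the total violation of the flow constraints by
$${\rm in}_w(o)=1,\qquad{\rm in}_w(s')=\sum_{s,a}\mu(s)w(s,a)P(s'|s,a),\qquad{\rm viol}(w)=\sum_s|{\rm in}_w(s)-\mu(s)w(s)|.$$
Let $q(s)=\mu(s)w^*(s)$. Let $p(s)$ be the probability that $\beta^\ell$ arrives at $s$ without having quit.

**Lemma 2 (Flow game).**

(a) Every $w$ in the box satisfies $U(w^*)-K{\rm viol}(w^*)\ge U(w)-K{\rm viol}(w)-\frac1{2M}$.

(b) $p(s)\le K\mu(s)$ for all $s$.

(c) $\sum_{s\in\mathcal S_u}(q(s)-p(s))_+\le{\rm viol}(w^*)+(u-t)\gamma$.

*Proof.* See Appendix B.2. ∎

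Part (b) has no additive error. This matters because any such error would be amplified at later levels.

### 5.3 Proof of Theorem 1

**Coverage of the ideal samplers.** After removing a small set of trajectories, any policy is dominated by the ideal samplers on every window.

**Lemma 3.** Fix a Markov policy $\pi$. For $0\le\ell<L$ and $t\le h$, there are events $G^\ell_{t,h}$, determined by $(s_t,a_t,\dots,s_h)$, such that:

(i) $G^\ell_{t,t}$ always holds, and $G^\ell_{t,h}\subseteq G^\ell_{t',h'}$ whenever $[t',h']\subseteq[t,h]$;

(ii) if $h-t\le2^\ell$, then $\Pr_\pi(G^\ell_{t,h},\,s_h=g\mid s_t=o)\le2M\beta^\ell(g|o)$ for all $o$ and $g$;

(iii) $\Pr_\pi(G^\ell_{0,H})\ge1-300\,\ell H^4C/M$.

*Proof.* See Appendix B.3. ∎

**Lemma 4.** $J(\beta^L)\ge J(\pi^*)-\epsilon/2$.

*Proof.* See Appendix B.4. ∎

**Bounding $\|\hat w-w^*\|$.** Consider one call of Learn at a level $\ell\ge1$. Let $D$ be the law of the origin under its roll-in. In the next two lemmas, payoffs and squared norms are averaged over $o\sim D$, and norms refer to the ideal experiments. Put
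$$\delta'=\frac{\delta}{2(5H)^L},\qquad\zeta=\sqrt{\frac{\log(2|\mathcal F|/\delta')}{n}}.$$

**Lemma 5 (Stability).** Suppose each learned experiment is within Hellinger distance $d$ of its ideal version, both started from $o\sim D$. Then with probability at least $1-2\delta'$,
$$\|\hat w-w^*\|^2\le M^{O(1)}(d^2+\zeta+\eta).$$

*Proof.* See Appendix B.5. ∎

**Bounding the distance between samplers.** Let $D\circ\beta$ be the law of the trajectory segment that $\beta$ generates from $o\sim D$.

**Lemma 6.** Every $w$ in the box satisfies $D_{\rm H}^2(D\circ\beta_w,D\circ\beta^\ell)\le M^{O(1)}\|w-w^*\|^2$.

*Proof.* See Appendix B.6. ∎

**Bounding $J(\pi^*)-J(\hat\pi)$.** Each call makes at most $4H+2\le5H$ recursive calls. So there are at most $(5H)^L$ calls at positive levels. Each draws fresh episodes after its experiments are fixed. By a union bound, the conclusion of Lemma 5 holds in all of them with probability at least $1-\delta$. We work on this event.

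Let $e_\ell$ be the largest value of $D_{\rm H}(D\circ\hat\beta,D\circ\beta^\ell)$ over the level-$\ell$ calls, where $\hat\beta$ is the output of the call. Then $e_0=0$.

Consider an experiment in a level-$\ell$ call. Let $Q_i$ be its law when its first $i$ runs of $\beta^{\ell-1}$ are learned and the rest are ideal. The laws $Q_i$ and $Q_{i-1}$ differ only in the $i$-th run. That run was trained on exactly the origin distribution it meets under both laws. Data processing therefore gives $D_{\rm H}(Q_i,Q_{i-1})\le e_{\ell-1}$.

So Lemma 5 applies with $d=4e_{\ell-1}$. Together with Lemma 6, this gives an absolute constant $c_1$ such that
$$e_\ell^2\le M^{c_1}(e_{\ell-1}^2+\zeta+\eta),\qquad\text{and hence}\qquad e_L^2\le LM^{c_1L}(\zeta+\eta).$$
For $c$ large enough, $e_L\le1/M\le\epsilon/2$. Returns lie in $[0,1]$, so Lemma 4 gives
$$J(\hat\pi)\ge J(\beta^L)-e_L\ge J(\pi^*)-\epsilon.$$
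The number of episodes is at most $(5H)^L\cdot2(2H+1)n$. This proves Theorem 1. ∎

## References

- Amortila, Foster, Jiang, Sekhari, Xie (2024a). Harnessing density ratios for online reinforcement learning. *ICLR*.
- Amortila, Foster, Krishnamurthy (2024b). Scalable online exploration via coverability. *ICML*.
- Amortila, Foster, Jiang, Krishnamurthy, Mhammedi (2024c). Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. *NeurIPS*. arXiv:2410.17904.
- Andrychowicz et al. (2017). Hindsight experience replay. *NeurIPS*.
- Chen, Jiang (2022). Offline reinforcement learning under value and density-ratio realizability: The power of gaps. *UAI*.
- Efroni, Misra, Krishnamurthy, Agarwal, Langford (2022). Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*.
- Eysenbach, Salakhutdinov, Levine (2021). C-learning: Learning to achieve goals via recursive classification. *ICLR*.
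- Foster, Krishnamurthy, Simchi-Levi, Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Hazan, Kakade, Singh, Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
- Huang, Chen, Jiang (2023). Reinforcement learning in low-rank MDPs with density features. *ICML*.
- Jurgenson, Avner, Groshev, Tamar (2020). Sub-goal trees: A framework for goal-based reinforcement learning. *ICML*.
- Kearns, Mansour, Ng (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Krishnamurthy, Li, Sekhari (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
- Li (2026). The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772.
- Liu, Snyder, Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
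- Mhammedi, Foster, Rakhlin (2023). Representation learning with multi-step inverse kinematics. *ICML*.
- Mhammedi, Foster, Rakhlin (2024). The power of resets in online reinforcement learning. *NeurIPS*.
- Ozdaglar, Pattathil, Zhang, Zhang (2023). Revisiting the linear-programming framework for offline RL with general function approximation. *ICML*.
- Savitch (1970). Relationships between nondeterministic and deterministic tape complexities. *JCSS*.
- Uehara, Kallus, Lee, Sun (2023). Offline minimax soft-Q-learning under realizability and partial coverage. *NeurIPS*.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zhan, Huang, Huang, Jiang, Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*. arXiv:2202.04634.

## A Discussion

### A.1 Comparison with PRO-RL

The two functions of PRO-RL take one state as input. Ours also take a level and an origin, and two of them take a goal. Assumption 2 therefore asks for richer functions than the offline theorem does.

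The origin is what makes the recursion possible. Both games are defined separately for each $o$, so their saddle points remain correct under any roll-in, including one produced by inaccurate learned samplers. The extra arguments do not turn the functions into a model of the observations. By Proposition 1, they are the same for all exogenous dynamics and all emissions with a given decoder.

### A.2 What remains open

The exponent $O(\log H)$ comes from the depth of the recursion, and we have no matching lower bound. We also use coverability over all policies in an essential way, through (1) and (2). The argument does not cover the weaker coefficient defined for a restricted policy class.

## B Proofs of Lemmas for Theorem 1

On the boxes, every squared norm in (4) and (5) is at most $M^{15}$. The regularizers therefore change each payoff by at most $M^{-5}$. It follows that $y^*$ is minimax and $w^*$ is maximin for the *unregularized* payoffs, up to an error of $2M^{-5}\le\frac1{2M}$.

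### B.1 Proof of Lemma 1

For any $y$, let $V_y(g|s)=\mu(g|s)e^{y(s,g)}$. Maximizing the unregularized payoff over $\lambda$ gives
$$\Psi(y)=\sum_{s,g}\mu(s)V_y(g|s)+K\,{\rm exc}(y),$$
where
$${\rm exc}(y)=\frac1A\sum_{s,a,g}\mu(s)\Big(e^{-y(s,g)}PV_y(g|s,a)-\mu(g|s)\Big)_+ .$$

Define $y^\circ$ by $e^{y^\circ(s,g)}=\min\{N(g|s)/\mu(g|s),K\}$. It lies in the box because $N\ge\mu$. Since $V_{y^\circ}\le N$, equation (1) gives $PV_{y^\circ}(g|s,a)\le N(g|s)$.

Where the cap $K$ is inactive, the positive part in ${\rm exc}(y^\circ)$ is therefore zero. Where the cap is active, it is at most $N(g|s)/K$. By (2),
$$\Psi(y^\circ)\le2\sum_{s,g}\mu(s)N(g|s)\le2H\Gamma(o).$$
Hence $\Psi(y^*)\le3H\Gamma(o)$.

The terms of the first sum in $\Psi(y^*)$ with $s=o$ add up to $Z$, which proves the first claim. On a bad triple, the positive part exceeds $\mu(g|s)/H$. So the sum over bad triples is at most $AH\,{\rm exc}(y^*)\le3AH^2\Gamma(o)/K$. ∎

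### B.2 Proof of Lemma 2

(a) The unregularized payoff equals $U(w)+\sum_sv(s)({\rm in}_w(s)-\mu(s)w(s))$. Its minimum over $v$ is $U(w)-K{\rm viol}(w)$. The claim follows because $w^*$ is maximin up to $\frac1{2M}$.

(b) Write ${\rm in}={\rm in}_{w^*}$. By (3), ${\rm in}(s)\le(AM^3/\gamma)\mu(s)\le K\mu(s)$. We claim that
$${\rm in}(s)\le(1+\gamma)q(s)\quad\text{for all }s.\tag{7}$$
Suppose (7) fails at $s$. Then at the saddle point,
$$\frac{\partial\mathcal L^{\rm flow}}{\partial v(s)}={\rm in}(s)-q(s)+2\alpha\mu(s)v^*(s)>(\gamma\tau-2\alpha K)\mu(s)>0,$$
so $v^*(s)=-K$. Since $U$ is nondecreasing,
$$\frac{\partial\mathcal L^{\rm flow}}{\partial w(s,\bot)}\ge(K-2\alpha K)\mu(s)>0,$$
so $w^*(s,\bot)=K$. But then $q(s)\ge K\mu(s)\ge{\rm in}(s)$, a contradiction. This proves (7).

The definitions give $p(o)={\rm in}(o)=1$ and
$${\rm in}(s')-p(s')=\sum_{s,a}\big(q(s)-(1-\gamma)p(s)\big)\frac{w^*(s,a)}{w^*(s)}P(s'|s,a).\tag{8}$$
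If $p\le{\rm in}$ on one layer, then (7) makes every summand nonnegative. By induction, $p\le{\rm in}\le K\mu$.

(c) Let $\Delta_u=\sum_{s\in\mathcal S_u}(q(s)-p(s))_+$, and let ${\rm viol}_u$ be the part of ${\rm viol}(w^*)$ from layer $u$. Then $\Delta_t\le{\rm viol}_t$. By (8),
$$\sum_{s'\in\mathcal S_{u+1}}({\rm in}(s')-p(s'))_+\le\Delta_u+\gamma.$$
Hence $\Delta_{u+1}\le\Delta_u+\gamma+{\rm viol}_{u+1}$, and the claim follows by summing. ∎

### B.3 Proof of Lemma 3

We first turn the policy $\pi$ into a candidate for the flow game.

**Lemma 7.** Let $1\le\ell\le L$, and suppose the events $G_{t,h}=G^{\ell-1}_{t,h}$ satisfy (i) and (ii) at level $\ell-1$. Then for all $t\le h\le t+2^\ell$,
$$\Pr\nolimits_\pi(G_{t,h},\,s_h=g\mid s_t=o)\le4M^2\mu(g|o).\tag{9}$$
Moreover, fix $o\in\mathcal S_t$ and let $m(s)=\Pr_\pi(G_{t,u},s_u=s\mid s_t=o)$ for $s\in\mathcal S_u$. There is a $w^\pi$ in the box with
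$$\mu(s)w^\pi(s,a)\ge m(s)\pi(a|s),\qquad K{\rm viol}(w^\pi)\le\tfrac1{2M}.$$

*Proof.* If $h-t\le2^{\ell-1}$, then (9) follows directly from (ii). Otherwise let $j=t+2^{\ell-1}$. By (i), $G_{t,h}\subseteq G_{t,j}\cap G_{j,h}$. Apply the Markov property at layer $j$, and then (ii) on each half.

For the second claim, take $\pi$ to be uniform at layer $H$. Set $m^+(o)=1$ and $m^+(s')=\sum_{s,a}m(s)\pi(a|s)P(s'|s,a)$. By (i), $m\le m^+$. By (9) and (3), $m\le4M^2\mu$ and $m^+\le4AM^5\mu$. Define
$$w^\pi(s,a)=\tau+\frac{m(s)\pi(a|s)}{\mu(s)},\qquad w^\pi(s,\bot)=\tau+\frac{m^+(s)-m(s)}{\mu(s)}.$$
This lies in the box. Without the terms $\tau$ it has zero violation, so ${\rm viol}(w^\pi)\le(2A+1)(H+1)\tau\le1/(2MK)$. ∎

Combining Lemma 7 with Lemma 2(a) gives
$$U(w^*)-K{\rm viol}(w^*)\ge U(w^\pi)-1/M\ge-1/M.\tag{10}$$

We now prove Lemma 3 by induction on $\ell$. At level $0$, let all events hold surely. Property (ii) holds because $\sum_a\pi(a|o)P(g|o,a)\le A\beta^0(g|o)$.

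Let $1\le\ell<L$. Fix $o\in\mathcal S_t$ and $t<h\le T$. In Steps 1–3, all probabilities are under $\pi$ and conditional on $s_t=o$.

**Step 1: Bad triples are rare.** Let $G'$ be the event that $G^{\ell-1}_{t,h}$ holds and that no triple $(s_u,a_u,s_h)$ with $t\le u<h$ is bad. Applying (9) on $[t,u]$ and on $[u,h]$ gives
$$\Pr(G^{\ell-1}_{t,h},\,s_u=s,\,a_u=a,\,s_h=g)\le16M^4\mu(s)\mu(g|s).$$
So by Lemma 1,
$$\Pr(G^{\ell-1}_{t,h}\setminus G')\le48AH^2M^4\Gamma(o)/K\le H\Gamma(o)/M.$$

Let $m'(g)=\Pr(G',s_h=g)$ for $g\in\mathcal S_h$. By backward induction on $u$, the probability of going from $s\in\mathcal S_u$ to $g$ without using a bad triple $(\cdot,\cdot,g)$ is at most $(1+1/H)^{h-u}V(g|s)$. Writing $V(g)=V(g|o)$, we obtain
$$m'(g)\le\min\{m(g),\,3V(g)\}.$$

**Step 2: The flow $q$ covers $m'$.** Let $X=\{g\in\mathcal S_h:m'(g)>Mq(g)\}$ and $w'=(1-\frac1M)w^*+\frac1Mw^\pi$. By convexity, ${\rm viol}(w')\le{\rm viol}(w^*)+{\rm viol}(w^\pi)$. Lemmas 2(a) and 7 then give
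$$U(w')-U(w^*)\le1/M.$$

For a lower bound, note that $U(w)=\sum_gV(g)f(M\mu(g)w(g)/V(g))$, where $g$ ranges over layers $t+1,\dots,T$. We have $M\mu(g)w'(g)\ge(1-\frac1M)(Mq(g)+m(g))$. We also have $f((1-\frac1M)x)\ge f(x)-\frac1M$, since $f$ is concave with $f(0)=0$ and $f\le1$. Therefore
$$U(w')-U(w^*)\ge\sum_gV(g)\Big[f\Big(\frac{Mq(g)+m(g)}{V(g)}\Big)-f\Big(\frac{Mq(g)}{V(g)}\Big)\Big]-\frac ZM.$$
Every summand is nonnegative. For $g\in X$ we have $Mq(g)+m'(g)\le6V(g)$, and $f'\ge1/49$ on $[0,6]$. So the summand for $g\in X$ is at least $m'(g)/49$. Hence
$$m'(X)\le49(Z+1)/M\le196H\Gamma(o)/M.$$

**Step 3: The sampler covers $m'$.** Let $X'=\{g\in\mathcal S_h:m'(g)>2Mp(g)\}$. On $X'\setminus X$ we have $m'\le2M(q-p)$. Since $U\le Z$, inequality (10) gives ${\rm viol}(w^*)\le4H\Gamma(o)/K$. By Lemma 2(c),
$$m'(X'\setminus X)\le2M\big(4H\Gamma(o)/K+H\gamma\big)\le H\Gamma(o)/M.$$

Define $E_{t,h}=G'\cap\{s_h\notin X'\}$, where $G'$ and $X'$ are those of the origin $s_t$. The three steps give
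$$\Pr(E_{t,h},\,s_h=g)\le2M\beta^\ell(g|o),\qquad\Pr(G^{\ell-1}_{t,h}\setminus E_{t,h})\le200H\Gamma(o)/M.\tag{11}$$

**Step 4: The errors add.** Let $G^\ell_{t,h}$ be the intersection of $G^{\ell-1}_{t,h}$ with all events $E_{t',h'}$ such that $[t',h']\subseteq[t,h]$ and $1\le h'-t'\le2^\ell$. Property (i) is immediate, and (ii) follows from (11).

By (i) at level $\ell-1$, the event $G^{\ell-1}_{0,H}\setminus G^\ell_{0,H}$ is contained in the union of at most $H^2$ events of the form $G^{\ell-1}_{t,h}\setminus E_{t,h}$. By (11) and (2), its probability is at most
$$H^2\cdot200H\cdot(H+1)C/M\le300H^4C/M.$$
This proves (iii). ∎

### B.4 Proof of Lemma 4

Take $\pi=\pi^*$ and $\ell=L$, and fix $o\in\mathcal S_0$. Here $U(w)=\sum_{s,a}\mu(s)w(s,a)r(s,a)\le HAM^3$. So (10) gives ${\rm viol}(w^*)\le M^{-3}$.

Rewards collected after quitting are nonnegative. By Lemma 2(c), the return of $\beta^L$ from $o$ is therefore at least
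$$\sum_{s,a}(1-\gamma)p(s)\frac{w^*(s,a)}{w^*(s)}r(s,a)\ge U(w^*)-H\big({\rm viol}(w^*)+H\gamma\big)\ge U(w^*)-\frac1M.$$
By (10) and Lemma 7,
$$U(w^*)+\frac1M\ge U(w^\pi)\ge\mathbb E_{\pi^*}\Big[\mathbf 1\{G^{L-1}_{0,H}\}\sum_ur(s_u,a_u)\,\Big|\,s_0=o\Big].$$
Average over $o\sim d_0$, and use Lemma 3(iii) with $L\le H$. This gives
$$J(\pi^*)-J(\beta^L)\le\frac{300H^5C+2}M\le\frac\epsilon2.\qquad∎$$

### B.5 Proof of Lemma 5

Consider either game, with saddle point $\theta^*$. Write $\|\theta\|^2=\|\theta^+\|^2+\|\theta^-\|^2$. Let ${\rm gap}$ be defined as in (6), using the ideal payoff.

**Step 1: Curvature.** For each $o$, the function $\mathcal L(\theta^{*+},\cdot)$ is a convex function plus $\alpha\|\cdot\|^2$, and $\theta^{*-}$ minimizes it over a convex set. Hence
$$\mathcal L(\theta^{*+},\theta^-)-\mathcal L(\theta^{*+},\theta^{*-})\ge\alpha\|\theta^--\theta^{*-}\|^2.$$
Add the symmetric inequality for the maximizer and average over $o\sim D$. For every $\theta$ in the box, we get
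$${\rm gap}(\theta,\theta^*)\ge\alpha\|\theta-\theta^*\|^2.\tag{12}$$

**Step 2: Changing the experiments.** The payoff is a sum of at most $M$ expectations, each under one experiment. Each integrand depends on $\theta$ through the vector $\theta(\omega)$ of its values at the observed outcome $\omega$. On the box, the integrand is bounded by $M^{O(1)}$ and is $M^{O(1)}$-Lipschitz in this vector. In the flow game, both bounds hold for any choice of $k(s)\in[1,K]$.

So each integrand $I(\omega)$ of ${\rm gap}(\theta,\theta^*)$ satisfies
$$|I|\le M^{O(1)},\qquad|I(\omega)|\le M^{O(1)}|\theta(\omega)-\theta^*(\omega)|.$$

Let $Q$ and $\hat Q$ be the ideal and learned laws of the experiment. We have $\mathbb E_Q|\theta(\omega)-\theta^*(\omega)|^2\le(2/\gamma)\|\theta-\theta^*\|^2$. Indeed, the values at $s$ appear directly in the norms. For the values at $s'$, inequality (3) shows that the law of $(s',s_h)$ under $\rho_u$ is at most $1/\gamma$ times the law of $(s,s_h)$ under $\sigma_{u+1}$.

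Now write
$$\hat Q-Q=\big(\sqrt{\hat Q}-\sqrt Q\big)^2+2\sqrt Q\big(\sqrt{\hat Q}-\sqrt Q\big).$$
The Cauchy–Schwarz inequality gives
$$|\mathbb E_{\hat Q}I-\mathbb E_QI|\le d^2\|I\|_\infty+2d\sqrt{\mathbb E_QI^2}\le M^{O(1)}\big(d^2+d\|\theta-\theta^*\|\big).\tag{13}$$

**Step 3: Replacing $y^*$ by $\hat y$.** This step concerns only the flow game at levels $\ell<L$. With $k=e^y$ and $x=Mw(s)$, the integrand of $U$ is $kx/(k+x)$. Its mixed derivative in $y$ and $w(s)$ is $2Mk^2x/(k+x)^3\in[0,M]$. So the replacement changes the integrand of the gap by at most
$$M\,|\hat y(o,s)-y^*(o,s)|\,|w(s)-w^*(s)|.$$
The law of $(o,s)$ under $\sigma_u$ equals the law of $(s,s_u)$ under $\sigma_t$. By Cauchy–Schwarz, the total change under the ideal experiments is at most $M^{O(1)}\|\hat y-y^*\|\,\|\theta-\theta^*\|$.

**Step 4: Conclusion.** Put $\kappa=d$, except in the flow game at levels $\ell<L$, where $\kappa=d+\|\hat y-y^*\|$. The episodes for each game are fresh. By Hoeffding's inequality, with probability at least $1-\delta'$, the quantity $\widehat{\rm gap}(\theta,\theta^*)$ is within $M^{O(1)}\zeta$ of its mean for all $\theta\in\mathcal F$.

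Let $\theta^\circ\in\mathcal F$ be the member given by Assumption 2. Replacing $\theta^*$ by $\theta^\circ$ changes the empirical gap by at most $M^{O(1)}\eta$. Combining this with (12), (13) and Step 3, every $\theta\in\mathcal F$ satisfies
$$\widehat{\rm gap}(\theta,\theta^\circ)\ge\alpha\|\theta-\theta^*\|^2-M^{O(1)}\big(\kappa\|\theta-\theta^*\|+\kappa^2+\zeta+\eta\big)\ge\frac\alpha2\|\theta-\theta^*\|^2-\mathcal E,$$
where $\mathcal E=M^{O(1)}(\kappa^2+\zeta+\eta)$. The last step uses the AM–GM inequality and $1/\alpha=M^{20}$.

The empirical gap is antisymmetric in its two arguments, so $\max_\theta\widehat{\rm gap}(\theta^\circ,\theta)\le\mathcal E$. By (6), it follows that $\widehat{\rm gap}(\hat\theta,\theta^\circ)\le\mathcal E$. Hence
$$\|\hat\theta-\theta^*\|^2\le4\mathcal E/\alpha.$$
Apply this first to the reachability game, if $\ell<L$, to bound $\|\hat y-y^*\|^2$. Then apply it to the flow game. ∎

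### B.6 Proof of Lemma 6

Record the selected options together with the trajectory. This can only increase the distance. The two samplers then have the same conditional laws, except for the choice of option before quitting.

On the box, all option probabilities are at least $M^{-O(1)}$ and are $M^{O(1)}$-Lipschitz in $w(s,\cdot)$. Since ${\rm KL}\le\chi^2$, the KL divergence between the two option distributions at $s$ is at most $M^{O(1)}|w(s,\cdot)-w^*(s,\cdot)|^2$. The chain rule for KL, with the ideal sampler as first argument, gives
$$D_{\rm H}^2(D\circ\beta_w,D\circ\beta^\ell)\le M^{O(1)}\,\mathbb E_{o\sim D}\sum_sp(s)\,|w(s,\cdot)-w^*(s,\cdot)|^2.$$
By Lemma 2(b), this is at most $M^{O(1)}K\|w-w^*\|^2$. ∎

## C Proof of Proposition 1

Write $\xi(s)$ for the exogenous state determined by $s$, and write $\psi(s)=\psi_h(s|\phi^*(s),\xi(s))$ for $s\in\mathcal S_h$.

**Coverability.** Condition on the whole exogenous path. Any policy then acts on $\mathcal M_{\rm lat}$ as a randomized history-dependent policy, because the emissions can be regarded as its internal randomness. Hence
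$$\Pr\nolimits_\pi(s_h=g)\le\Pr(\xi_h=\xi(g))\,\psi(g)\,\max_{\pi'}\Pr\nolimits^{\rm lat}_{\pi'}(z_h=\phi^*(g)).$$
Summing over $g$ proves the second claim.

**Invariance.** We use induction on $\ell$. Suppose that $\beta^{\ell-1}$ is the latent sampler composed with $\phi^*$, which is true for $\beta^0$. Fix $o\in\mathcal S_t$. In every experiment, the latent states and actions then follow the corresponding latent experiment from $\phi^*(o)$, independently of the exogenous chain.

Fix $s\in\mathcal S_u$ reachable from $o$, and a later state $g\in\mathcal S_h$ reachable from $s$. Given the latent trajectory and the actions, the probability that $s_u=s$ and $s_h=g$ is
$$\mathbf 1\{z_u=\phi^*(s),\,z_h=\phi^*(g)\}\;\nu(s,g),$$
where
$$\nu(s,g)=\Pr\big(\xi_u=\xi(s),\,\xi_h=\xi(g)\mid\xi_t=\xi(o)\big)\,\psi(s)\,\psi(g)>0.$$
When $u=t$ we have $s=o$, and the factor $\psi(s)$ is omitted. The number $\nu(s,g)$ is the same in every experiment.

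Now evaluate (4) at the latent saddle point composed with $\phi^*$. The partial derivative in $y(s,g)$, or in $\lambda(s,a,g)$, is a sum of expectations. Each integrand is $\mathbf 1\{s_u=s,s_h=g\}$ times a function of the latent trajectory and the actions. So the derivative equals $\nu(s,g)$ times the corresponding partial derivative in the latent game.

The derivatives thus have the same signs in both games, and the boxes are the same. The composed pair therefore satisfies the first-order conditions of the observed game. That game is concave-convex with a unique saddle point, so the composed pair is $(\lambda^*,y^*)$.

In particular, $k(s)$ depends only on latent states, as does the reward. The same argument now applies to (5), with the one-state factor $\Pr(\xi_u=\xi(s)\mid\xi_t=\xi(o))\,\psi(s)$ in place of $\nu$, and with the factor $1$ at $s=o$. It identifies $(w^*,v^*)$, and hence $\beta^\ell$, with their latent counterparts. This completes the induction. ∎
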